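# Shifted Solves and the Limits of Randomized Algorithms for the Generalized Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Summary.** Error bounds for the randomized $(S,T)$-generalized singular value decomposition (GSVD) of a matrix $A$ grow with the condition number $\kappa$ of the weight $T$. We determine how far matrix-free algorithms can reduce this dependence in exact arithmetic, even when they may solve arbitrarily shifted systems with both weights. With $s$ passes over $A$ and $d$ distinct nonzero shifts, the threshold for an approximation factor $\rho$ is
$$4s(d+1)\operatorname{arccosh}\rho\approx\log\kappa .$$
The lower bound covers all adaptive randomized algorithms, provided that the dimension $n$ exceeds a polynomial in the number of operations, $\log\kappa$ and the inverse failure probability. An explicit algorithm matches it to leading order as $\kappa\to\infty$, if the failure probability tends to zero and $\log n=o(\sqrt{\log\kappa})$. In such dimensions, a fixed rank and accuracy cost $\Theta(\sqrt{\log\kappa})$ operations.

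## 1 Introduction

The $(S,T)$-GSVD is the singular value decomposition of $A$ in the inner products defined by positive definite matrices $S$ and $T$. It reduces to an ordinary SVD once the weights are factorized. In large problems, such as sensitivity analysis for PDE-constrained optimization, one wants to avoid these factorizations.

Saibaba, Hart and van Bloemen Waanders [1] gave a randomized algorithm that uses only products with $A$, $A^\top$, $S$, $T$ and $T^{-1}$. After $s=2q+1$ passes over $A$, its error bound exceeds the optimal error by a factor that grows like $\kappa^{1/(2s)}$. They asked whether new preconditioners, or some other strategy, could weaken this dependence.

A natural strategy is to use shifted solves $(T+zI)^{-1}x$, the standard tool for applying $T^{-1/2}$. Since shifts can be chosen adaptively, one might hope to locate the relevant part of the spectrum of $T$ by bisection and pay only $\log\log\kappa$. We show that this is impossible. Fixed, geometrically spaced shifts are optimal to leading order.

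**Previous work.** The condition number of the weight also enters upper bounds for generalized eigenproblems [2, 3]. The algorithm of [1] builds on randomized subspace iteration [4], whose block Krylov acceleration is analyzed in [5, 6]. Rational approximations of the inverse square root go back to Zolotarev and are used for matrix functions and Gaussian sampling [7, 8]. Poles at only $0$ and $\infty$ give the extended Krylov method [9]. Our upper bound is a direct combination of these ideas.

Matrix–vector lower bounds for unweighted eigenvalue and low-rank problems appear in [10, 11, 12]. They involve the dimension, rank and accuracy, but no condition number. The lower bounds for Gaussian sampling [13] and linear systems [14] do involve a condition number, but their models do not supply solves. We know of no earlier lower bound for the GSVD that permits shifted solves.

We borrow three devices from this literature: planting an eigenvector in a Gaussian matrix [10], repeating Chebyshev nodes with high multiplicity [11], and using a random rotation to confine an algorithm to a generated span [11, 13].

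**Contributions.** First, Theorem 1 shows that $d$ shifts reduce the factor $\kappa^{1/(2s)}$ to $\kappa^{1/(4s(d+1))}$, given bounds on the spectrum of $T$.

Second, Theorem 2, the main result, shows that every algorithm with $N$ operations and failure probability $\delta\le1/4$ needs
$$s\operatorname{arccosh}\rho\ \ge\ \frac{(1-3\delta)\log\kappa}{4(d+1)}-O\!\left(\log\frac{N\log\kappa}{\delta}\right),$$
provided that $n\ge CN^6\delta^{-2}\log\kappa$. This holds even if the algorithm only has to estimate the largest generalized singular value. The new ingredient is a coupling between the eigenspaces of the weight that hides where to shift without accelerating convergence.

Third, we deduce the optimal exponent of $\kappa$ and the $\sqrt{\log\kappa}$ cost, in the regimes stated in Corollaries 1 and 2. If $\kappa$ is unrestricted, any constant approximation factor requires $\Omega(n^{1/8})$ operations. Without weights, $O(k\log n)$ suffice for rank $k$.

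## 2 Background and notation

Norms without a subscript are Euclidean or spectral, and $P_F$ is the orthogonal projector onto $F$. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 GSVD and randomized subspace iteration

The generalized singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $A\in\mathbb R^{m\times n}$ are the singular values of $\widehat A=S^{1/2}AT^{-1/2}$. For a subspace $\mathcal Q$ with $S$-orthonormal basis $Q$, put
$$\operatorname{err}(\mathcal Q)=\|S^{1/2}(A-QQ^\top SA)T^{-1/2}\|=\|(I-P_{S^{1/2}\mathcal Q})\widehat A\|.$$

We use the following result [1, Section 4.3]. Let $k\le\operatorname{rank}A$, $p\ge2$ and $\ell=k+p\le\min\{m,n\}$. Let $\Omega=L\Omega_0$, where $L$ is invertible and $\Omega_0\in\mathbb R^{n\times\ell}$ is standard Gaussian. Define $Y_q=(AT^{-1}A^\top S)^qA\Omega$. Then, with probability at least $1-\delta$,
$$\operatorname{err}(\operatorname{range}Y_q)\le\bigl(1+\kappa_2(L^\top TL)\,C_g^2\bigr)^{1/(4q+2)}\sigma_{k+1}.\tag{1}$$
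Here $\kappa_2$ is the spectral condition number and
$$C_g=\frac{e\sqrt\ell}{p}\left(\frac{2/\delta}{\sqrt{2\pi(p+1)}}\right)^{\frac1{p+1}}\left(\sqrt{n-k}+\sqrt\ell+\sqrt{2\log(2/\delta)}\right).$$

### 2.2 Matrix-free algorithms

The algorithm is told that the spectrum of $T$ lies in $[1,\kappa]$. An *operation* takes a real vector $x$ and returns one of
$$Ax,\quad A^\top x,\quad Wx,\quad W^{-1}x,\quad (W+zI)^{-1}x,\qquad W\in\{S,T\},\quad z\in\mathbb C\setminus\{0\}.$$
A complex answer is returned as its real and imaginary parts. A singular system is reported as singular. Products with $A$ and $A^\top$ are grouped into *passes*, and all vectors of a pass are submitted before any of its answers is seen.

An *$(s,d,N)$-algorithm* uses at most $s$ passes, $d$ distinct shifts $z$, and $N$ operations in total. Its vectors and shifts may be arbitrary measurable functions of earlier answers and private randomness. We consider two tasks, for $\rho>1$ and $k\ge1$.

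- **Approximation:** return a subspace $\mathcal Q$ with $\dim\mathcal Q\le N$ and $\operatorname{err}(\mathcal Q)\le\rho\,\sigma_{k+1}$.
- **Estimation:** return a number $\hat\sigma\in[\sigma_1/\rho,\sigma_1]$.

### 2.3 Polynomials and Gaussian matrices

**(F1)** For even $\nu$, let $\mathcal C=\{\cos\frac{(2i-1)\pi}{2\nu}:1\le i\le\nu\}$. Every point of $\mathcal C$ has modulus at least $1/\nu$. A scalar or matrix polynomial $\mathsf p$ of degree at most $\tau<\nu$ satisfies
$$\max_{[-1,1]}\|\mathsf p\|\le2\nu\max_{\mathcal C}\|\mathsf p\|,\qquad \|\mathsf p(x)\|\le e^{\tau\operatorname{arccosh}x}\max_{[-1,1]}\|\mathsf p\|\quad(x\ge1).$$
We also use Bernstein's inequality $|\mathsf p'(x)|\le\deg(\mathsf p)(1-x^2)^{-1/2}\max_{[-1,1]}|\mathsf p|$ for $|x|<1$.

**(F2)** A GOE matrix $G\in\mathbb R^{n\times n}$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. It satisfies $\mathbb P\{\|G\|>3\sqrt n\}\le2e^{-n/4}$ [15]. For a unit vector $u$, we have $Gu\sim\mathcal N(0,I+uu^\top)$. Conditionally on products with adaptively chosen orthonormal vectors, the compression of $G$ to their orthogonal complement is again GOE.

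**(F3)** A standard Gaussian matrix $Z\in\mathbb R^{b\times r}$ with $b\ge r+2$ satisfies $\mathbb E\|Z^\dagger\|_F^2=r/(b-r-1)$ [4].

**(F4)** If $\Sigma_0\succeq I$, Pinsker's inequality gives
$$d_{\rm TV}\bigl(\mathcal N(\mu,\Sigma),\mathcal N(0,\Sigma_0)\bigr)\le C\bigl(\|\mu\|+\|\Sigma-\Sigma_0\|_F\bigr).$$
Also $d_{\rm TV}(\chi_b^2,\chi_{b-1}^2)\le C/\sqrt b$ for $b\ge3$. Indeed, $\chi^2_{b-1}$ has a unimodal density bounded by $C/\sqrt b$, and $\chi_b^2$ is obtained by adding an independent nonnegative variable of mean one.

## 3 Algorithms

### 3.1 Outline of the algorithm

Set $z_i=\kappa^{i/(d+1)}$ for $1\le i\le d$, and define
$$L=\kappa^{-1/2}I+T^{-1}+\sum_{i=1}^d\sqrt{z_i}\,(T+z_iI)^{-1}.\tag{2}$$
For small $d$ this is only a crude approximation of $T^{-1/2}$. The subsequent passes take a root of the remaining distortion.

> **Algorithm 1. Range finder with shifted solves.**
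> 1. Draw a standard Gaussian $\Omega_0\in\mathbb R^{n\times\ell}$ and compute $Y_0=AL\Omega_0$.
> 2. For $i=1,\dots,q$, compute $Y_i=AT^{-1}A^\top SY_{i-1}$.
> 3. Return $\mathcal Q_{\rm SI}=\operatorname{range}Y_q$ (subspace iteration) or $\mathcal Q_{\rm BK}=\operatorname{range}[Y_0\ \cdots\ Y_q]$ (block Krylov).

### 3.2 Computational cost

Algorithm 1 uses $s=2q+1$ passes, $d$ shifts and $O(\ell(s+d))$ operations. One further pass converts its output to GSVD format, as in the second stage of the algorithm of [1].

## 4 Analysis

Section 4.1 bounds the error of Algorithm 1. For the lower bound, Section 4.2 constructs the inputs. Section 4.3 shows that an algorithm sees very little of the eigenspaces of $T$ that lie far from its shifts. Section 4.4 shows that a dominant singular vector can be hidden in such an eigenspace.

### 4.1 Accuracy of the algorithm

**Theorem 1.** *Let the spectrum of $T$ lie in $[1,\kappa]$, let $k,p,\ell$ be as in (1), and put*
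$$\chi=\bigl(1+(d+4)^2\kappa^{1/(2d+2)}C_g^2\bigr)^{1/2}.$$
*With $s=2q+1$, each of the following holds with probability at least $1-\delta$:*
$$\operatorname{err}(\mathcal Q_{\rm SI})\le\chi^{1/s}\sigma_{k+1},\qquad \operatorname{err}(\mathcal Q_{\rm BK})\le\cosh\!\Bigl(\frac{\operatorname{arcsinh}\chi}{s}\Bigr)\sigma_{k+1}.$$

*Proof.* An eigenvalue $t$ of $T$ gives the eigenvalue
$$\sqrt{t/\kappa}+t^{-1/2}+\sum_{i=1}^d\frac{1}{\sqrt{t/z_i}+\sqrt{z_i/t}}$$
of $T^{1/2}L$. This is at most $2+d/2$. It is at least $\frac12\kappa^{-1/(4d+4)}$, because $t$ is within a factor $\kappa^{1/(2d+2)}$ of one of $1,z_1,\dots,z_d,\kappa$. Hence $\kappa_2(L^\top TL)\le(d+4)^2\kappa^{1/(2d+2)}$, and (1) gives the first bound.

For the second bound we use a convexity argument as in [6]. The case $\sigma_{k+1}=0$ follows from the first bound, so scale to $\sigma_{k+1}=1$. Let $\mathsf C_s(x)=\sum_i c_ix^{2i+1}$ be the Chebyshev polynomial of degree $s$, and put $B=\sum_ic_i(AT^{-1}A^\top S)^iA$.

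The generalized singular values of $B$ are the numbers $|\mathsf C_s(\sigma_i)|$, and $\operatorname{range}(BL\Omega_0)\subset\mathcal Q_{\rm BK}$. Apply (1) to $B$ with $q=0$. With probability at least $1-\delta$, every unit vector $y\perp S^{1/2}\mathcal Q_{\rm BK}$ satisfies $\|\widehat B^\top y\|\le\chi$.

Let $\psi(w)=\mathsf C_s(\sqrt w)^2-1$ for $w\ge1$, and $\psi(w)=0$ for $0\le w\le1$. This function is convex, since $\mathsf C_s(\sqrt w)^2$ is a polynomial with all its roots in $[0,1]$. Jensen's inequality in the left singular basis of $\widehat A$ gives
$$\psi(\|\widehat A^\top y\|^2)\le\|\widehat B^\top y\|^2\le\chi^2.$$
The claim follows from $\psi(x^2)=\sinh^2(s\operatorname{arccosh}x)$ for $x\ge1$. ∎

### 4.2 The hard inputs

Fix $1\le s\le N$, $\kappa\ge e$, $0<\delta\le1/4$ and $\rho>1$, and write $\alpha=\operatorname{arccosh}\rho$. For a large absolute constant $C_0$, set
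$$\nu=4N+2,\qquad b=\lceil C_0N^2/\delta^2\rceil,\qquad J=\lceil\nu\log\kappa\rceil,\qquad t_j=\kappa^{j/J}\quad(0\le j\le J).$$
Map $[-1,1]$ affinely onto each *cell* $[t_{j-1},t_j]$, and let $\mathcal T$ be the union of the images of $\mathcal C$.

We define diagonal matrices $D,\Lambda,\Delta$ on a direct sum of coordinate blocks, each of dimension $b$:

- For every $\omega=(a,t,c)\in\mathcal C\times\mathcal T\times\mathcal C$ there is a block on which $(D,\Lambda,\Delta)=(aI,tI,cI)$.
- For $1\le j\le J$ there is a block $E_j$ on which $(D,\Lambda,\Delta)=(0,t_jI,I)$.

Until Section 4.5, $n$ denotes the total dimension,
$$n=bJ(\nu^3+1)\le CN^6\delta^{-2}\log\kappa.$$
Put
$$\gamma=\frac1{3N^2\sqrt n},\qquad\beta=1+N^{-2},\qquad\lambda=\beta^2\rho,\qquad\theta=\lambda/\gamma.$$

Let $O$ be a Haar orthogonal matrix and $G$ an independent GOE matrix. The *null input*, with law $\mathbb P_0$, is
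$$S=T=O\Lambda O^\top,\qquad A=O\Lambda^{-1/2}M\Lambda^{1/2}O^\top,\qquad M=D+\gamma\,\Delta G\Delta.\tag{3}$$
Thus $\widehat A=OMO^\top$.

The *planted input* with law $\mathbb P_j$ is obtained by drawing an independent uniform unit vector $v\in E_j$ and replacing $G$ with
$$G_v=(I-vv^\top)G(I-vv^\top)+\theta vv^\top .$$
Given $v$, this matrix has the law of $G$ conditioned on $Gv=\theta v$. The matrix $M$ becomes
$$M_v=(I-vv^\top)M(I-vv^\top)+\lambda vv^\top.$$
The planted input always has $\sigma_1\ge\lambda$. Moreover, if $\|G\|\le3\sqrt n$, then
$$\sigma_1\le\beta\ \text{ for the null input},\qquad \sigma_2\le\beta\ \text{ for the planted input}.\tag{4}$$

Each ingredient has a purpose. The matrix $D$ limits amplification to the Chebyshev rate. The noise $G$ conceals the index $j$. The factors $\Delta$ create blocks that are coupled to the noise ever more weakly, so that an algorithm cannot exploit the fact that $v$ is uncoupled.

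We first remove the rotation.

**Lemma 1.** *For every $(s,d,N)$-algorithm there is a simulator with the following properties.*

1. *It draws a standard Gaussian matrix $\Gamma=[g_1\ \cdots\ g_{4N}]$ and further private randomness. It accesses $M$ through at most $N$ products, in at most $s$ passes.*
2. *For every fixed symmetric $M$, it reproduces the joint law of the algorithm's shifts and of its output, either $\hat\sigma$ or $\Lambda^{1/2}O^\top\mathcal Q$, on the input (3).*
3. *Its queries and output vectors are built from the vectors $\Lambda^{1/2}g_i$ by linear combinations, products with $M$ in earlier passes, and at most $2N$ weight operations with $\Lambda$ that use only the algorithm's shifts.*

*Proof.* Since $A^\top=TAT^{-1}$, each product with $A^\top$ can be replaced with a product with $A$ in the same pass and two weight operations. Then at most $4N$ vectors are submitted or returned as a basis of the output.

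We sample $O$ only as it is needed. At any time its restriction $O:\mathcal K'\to\mathcal K$ to a subspace is known, and $O$ is conditionally uniform among the orthogonal extensions of this restriction.

Suppose that a submitted vector $x$ has a component outside $\mathcal K$. Under $O^\top$, the direction of that component becomes a uniform unit vector in $\mathcal K'^\perp$. We realize it as the normalized projection of the next $g_i$ onto $\mathcal K'^\perp$, and extend both subspaces. We then perform the requested operation on $\Lambda^{1/2}O^\top x$, with $M$ in place of $A$ and $\Lambda$ in place of $T$. The result is mapped back by $O\Lambda^{-1/2}$, with any new direction of $O$ sampled privately.

Within a pass, all queries are converted before any is answered. The output basis is converted in the same way. By induction, $\Lambda^{1/2}\mathcal K'$ contains only vectors of the kind described in part 3. ∎

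A product $Mx$ is equivalent to the product of $G$ with $\Delta x$. We apply Gram–Schmidt to the vectors $\Delta x$ and discard dependent queries. We may therefore assume that the queries $x_1,x_2,\dots$ are such that the vectors $u_r=\Delta x_r$ are orthonormal.

Let $y_r$ be the answer to $u_r$, which is $Gu_r$ or $G_vu_r$. Define
$$F_r^j=\{v\in E_j:\ \langle v,y_i\rangle=\theta\langle v,u_i\rangle\text{ for all }i\le r\}.\tag{5}$$
This subspace contains the planted vectors that are consistent with the first $r$ answers. Under $\mathbb P_j$ it always contains the true one.

### 4.3 Deterministic analysis

The first estimate says that a function $\sqrt t\,f(t)$, with $f$ rational, must be small far from the poles of $f$ if it is bounded on $\mathcal T$. The reason is that it is odd in $\sqrt t$.

**Lemma 2.** *Let $f=\mathsf p/\mathsf q$, where $\mathsf p,\mathsf q$ are real polynomials of degree less than $\nu$ and $\mathsf q$ has no zero in $\mathcal T$. Let $R\ge\log\nu+3$. Suppose that $(e^{-R}t_j,e^Rt_j)$ is contained in $[1,\kappa]$ and contains the modulus of no complex zero of $\mathsf q$. Then*
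$$\sqrt{t_j}\,|f(t_j)|\le C\nu^{5/2}e^{-R/2}\max_{t\in\mathcal T}\sqrt t\,|f(t)|.$$

*Proof.* By homogeneity, assume that the maximum is at most $1$. Put $K=e^R/(4\nu)\ge5$.

**Step 1. Removing the denominator.** Let $t\in[t_j/(2K),2Kt_j]$. Every zero of $\mathsf q$ has modulus at most $t/(2\nu)$ or at least $2\nu t$. If there are $i_0$ zeros of the first kind, then
$$\tfrac12\le\frac{|\mathsf q(t)|}{c_0t^{i_0}}\le2$$
throughout this interval, for some $c_0>0$. Define $\varphi(t)=\mathsf p(t)/(c_0t^{i_0})$.

Every cell meeting $[t_j/K,Kt_j]$ lies in the larger interval. On such a cell, $t^{1/2-i_0}$ varies by a factor of at most $3$. Applying (F1) to $\mathsf p$ on each cell gives
$$\sqrt t\,|\varphi(t)|\le12\nu\qquad(t_j/K\le t\le Kt_j).$$

**Step 2. Using parity.** The function $\psi(x)=x\sqrt{t_j}\,\varphi(t_jx^2)$ is an odd Laurent polynomial. Hence
$$\psi(x)+\psi(1/x)=P(x+1/x)$$
for an odd polynomial $P$ of degree at most $2\nu$. Step 1 gives $|P(y)|\le24\nu$ for $2\le|y|\le y_0$, where $y_0=K^{1/2}+K^{-1/2}$.

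Let $P_{\max}$ be the maximum of $|P|$ on $[-y_0,y_0]$. Since $P(0)=0$, Bernstein's inequality gives
$$|P(y)|\le\eta P_{\max}\quad(|y|\le2),\qquad\eta=\frac{4\nu}{K^{1/2}-K^{-1/2}}.$$
If $\eta<1$, this forces $P_{\max}\le24\nu$, and so $|P(2)|\le24\nu\eta$. If $\eta\ge1$, the last inequality is immediate. Finally, $\sqrt{t_j}|f(t_j)|\le2|\psi(1)|=|P(2)|$. ∎

Now consider one run of the simulator, and fix $R\ge\log\nu+3$. Call $j$ *unprobed* if $\log t_j$ is at distance at least $R$ from $0$, from $\log\kappa$, and from $\log|z|$ for every shift $z$ used in the run.

A subscript $\omega$ selects the rows of a matrix that belong to the block $\omega$. We assume that there is a matrix $H=[h_1\ \cdots\ h_N]$ such that every $[\Gamma\ H]_\omega$ has full column rank and
$$y_r-h_r\in\operatorname{span}(u_1,\dots,u_r)\ \text{ for every query }r,\qquad\|\Gamma\|_F^2+\sum_\omega\bigl\|[\Gamma\ H]_\omega^\dagger\bigr\|_F^2\le n^3.\tag{6}$$
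Section 4.4 shows that this assumption holds with high probability for the null input.

**Lemma 3.** *Assume (6), and let $j$ be unprobed. Suppose that the first $\tau\le s$ passes contain $r$ queries. Let $x$ be any linear combination of vectors that the simulator builds from these passes as in Lemma 1. Then*
$$\|P_{F_r^j}x\|\le n^Ce^{\tau\alpha-R/2}\|x\|.$$

*Proof.* Assume $\|x\|=1$.

**Step 1. Recording the computation.** Following the operations that produce $x$ gives a representation
$$x=\sum_{i=1}^{4N}f_i(D,\Lambda)\Lambda^{1/2}g_i+\sum_{l=1}^r\phi_l(D,\Lambda)\Delta y_l.\tag{7}$$
A weight operation multiplies all the functions $f_i(a,t)$ and $\phi_l(a,t)$ by a real rational function of $t$. Its numerator and denominator have degree at most two. The operation $Mx_l=Dx_l+\gamma\Delta y_l$ multiplies all the functions by $a$ and adds $\gamma$ to $\phi_l$.

Consequently $f_i=\mathsf p_i(a,t)/\mathsf q(t)$, with degree at most $\tau$ in $a$ and degrees at most $4N<\nu$ in $t$. The zeros of $\mathsf q$ lie among $0$, $-z$ and $-\bar z$, where $z$ ranges over the nonsingular shifts.

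For $v\in F_r^j$ we have $\Lambda v=t_jv$. Since $Dv=0$ and $\Delta v=v$, definition (5) also gives $\langle v,Mx_l\rangle=\lambda\langle v,x_l\rangle$ for $l\le r$. Induction over the same operations yields
$$\langle v,x\rangle=\sum_i\sqrt{t_j}\,f_i(\lambda,t_j)\langle v,g_i\rangle.\tag{8}$$

**Step 2. Bounding the coefficients on the grid.** Put $X=[x_1\ \cdots\ x_r\ x]$ and $Y=[y_1\ \cdots\ y_r]$, and keep only the first $r$ columns of $H$. Then $\|X\|\le\|\Delta^{-1}\|+1\le\nu+1$. By (6),
$$Y=H+\Delta XZ,\qquad Z_{il}=0\text{ for }i>l.$$

Fix $(a,t)\in\mathcal C\times\mathcal T$. Restricting (7), for every column of $X$, to the block $\omega=(a,t,c)$ gives
$$X_\omega=\Gamma_\omega\mathsf F+c\,Y_\omega\Phi.$$
The matrices $\mathsf F$ and $\Phi$ do not depend on $c$. The last column of $\mathsf F$ has entries $\sqrt t\,f_i(a,t)$. Also $\Phi_{il}=0$ for $i\ge l$, because each query uses only earlier answers.

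Thus $Z\Phi$ is strictly upper triangular. Substituting $Y_\omega=H_\omega+cX_\omega Z$ gives
$$X_\omega=[\Gamma\ H]_\omega\begin{bmatrix}\mathsf F\\ c\,\Phi\end{bmatrix}(I-c^2Z\Phi)^{-1}.$$
By (6),
$$\|\mathsf F(I-c^2Z\Phi)^{-1}\|\le(\nu+1)n^{3/2}\qquad(c\in\mathcal C).$$
Since $Z\Phi$ is nilpotent, the matrix on the left is a polynomial in $c$ of degree at most $2r<\nu$. We may therefore evaluate it at $c=0$ using (F1). This gives $\|\mathsf F\|\le n^C$, and hence
$$\sqrt t\,|f_i(a,t)|\le n^C\qquad(a\in\mathcal C,\ t\in\mathcal T).$$

**Step 3. Extrapolating.** From $\cosh(x+y)\ge\cosh x\cosh y$ for $x,y\ge0$, we get
$$\operatorname{arccosh}\lambda\le\alpha+2\operatorname{arccosh}\beta\le\alpha+2\sqrt2/N.$$
Since $\tau\le N$, (F1) in the variable $a$ gives $\sqrt t\,|f_i(\lambda,t)|\le n^Ce^{\tau\alpha}$ on $\mathcal T$. Lemma 2 then gives $\sqrt{t_j}|f_i(\lambda,t_j)|\le n^Ce^{\tau\alpha-R/2}$. Insert this in (8) and use $\|g_i\|\le n^{3/2}$. ∎

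### 4.4 Probabilistic analysis

We first verify (6) under $\mathbb P_0$. Given the past and the simulator's randomness, the component of $y_r$ orthogonal to $u_1,\dots,u_r$ is standard Gaussian on that complement. Define $h_r$ by adding to this component an independent standard Gaussian vector in $\operatorname{span}(u_1,\dots,u_r)$. If the run stops early, complete $H$ with independent Gaussian columns.

Then $[\Gamma\ H]$ is standard Gaussian, and the first condition in (6) holds. By (F3), the expression in the second condition has expectation at most $n^2$. Let $\mathcal G$ be the event that (6) holds and $\|G\|\le3\sqrt n$. Markov's inequality and (F2) give
$$\mathbb P_0(\mathcal G)\ge1-2/n\ge1-\delta/10.\tag{9}$$

Lemma 3 is useful only if the algorithm cannot discover where to shift. The next lemma provides this. Fix $j$, write $F_r=F_r^j$, and put $\Theta=\theta+3\sqrt n$. Call a transcript $(u_1,y_1,u_2,y_2,\dots)$ *$\varepsilon$-blind* if
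$$\|[y_1\ y_2\ \cdots]\|\le3\sqrt n\qquad\text{and}\qquad\|P_{F_{r-1}}u_r\|\le\varepsilon\ \text{ for every }r.$$

**Lemma 4.** *Consider a deterministic procedure that makes at most $N$ adaptive orthonormal queries. For every measurable set $\mathcal B$ of $\varepsilon$-blind transcripts,*
$$\mathbb P_j(\mathcal B)\ge\mathbb P_0(\mathcal B)-CN\bigl(b^{-1/2}+\sqrt N\,\varepsilon\,\Theta\bigr).$$
*The constant $C$ does not depend on $C_0$.*

*Proof.* Put $\eta=\sqrt N\varepsilon$. We may assume $\eta\le1/2$.

**Step 1. Planting the vector late.** Define a law $\mathbb H_r$ as follows. Answer the first $r$ queries with a GOE matrix. Draw $v$ uniformly from the unit sphere of $F_r$. Answer the remaining queries with a GOE matrix conditioned on the answers so far and on $Gv=\theta v$.

These constraints are almost surely consistent, by (5) and because $\dim F_r\ge b-N>N$. On transcripts, $\mathbb H_0=\mathbb P_j$ and $\mathbb H_N=\mathbb P_0$.

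The laws $\mathbb H_{r-1}$ and $\mathbb H_r$ agree on the first $r-1$ answers. They also continue in the same way once $(v,y_r)$ is given. It therefore suffices to compare their conditional laws of $(v,y_r)$, after a history that begins a transcript in $\mathcal B$ and has a next query $u$.

**Step 2. Changing variables.** Let $U,Y$ contain the earlier queries and answers, and put $F=F_{r-1}$. Let $\Pi$ project onto $\mathcal H=(\operatorname{range}U)^\perp$. Blindness gives $\|P_F[U\ u]\|\le\eta$. Under both laws the next answer has the form
$$y=\mu+w,\qquad\mu=UY^\top u,\qquad w\in\mathcal H,$$
and $\|P_F(\mu-\theta u)\|\le\eta\Theta$.

The polar decomposition gives $\Pi|_F=B\iota$, where $\iota:F\to\mathcal H$ is an isometry and $B$ is symmetric on $\mathcal H$ with $\|B-I\|\le\eta^2$. Define
$$h=Bw+\iota P_F(\mu-\theta u).$$
This change of variables is invertible and does not depend on $v$. It satisfies
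$$\langle\iota v,h\rangle=\langle v,y-\theta u\rangle\qquad(v\in F).\tag{10}$$
Let $u'$ be the component of $u$ orthogonal to $\iota F$, so that $\|u-u'\|\le2\eta$. Put $\Sigma_0=\Pi+u'u'^\top$.

**Step 3. Planting after the answer.** Under $\mathbb H_r$ we have $w\sim\mathcal N(0,\Pi+uu^\top)$. By (F4) and (10), the pair $(v,h)$ is within $C\eta\Theta$ in total variation of the following law:

> (I) $h\sim\mathcal N(0,\Sigma_0)$, and then $\iota v$ is a uniform unit vector in $\iota F\cap h^\perp$.

**Step 4. Planting before the answer.** Under $\mathbb H_{r-1}$, $v$ is a uniform unit vector in $F$. Fix $v$, and put
$$\bar v=\Pi v/\|\Pi v\|,\qquad\xi=\langle\bar v,u\rangle,\qquad u^\circ=u-\xi\bar v.$$
Then $|\xi|+\|\bar v-\iota v\|\le C\eta$. For the compression $G'=\Pi G\Pi$, the constraint $Gv=\theta v$ reads
$$G'\bar v=\frac{\Pi(\theta v-YU^\top v)}{\|\Pi v\|}.$$
The right side has norm at most $2\Theta$. The compression of $G'$ to $\mathcal H\cap\bar v^\perp$ remains GOE. Hence $w=G'u$ is Gaussian with covariance
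$$(1-\xi^2)(\Pi-\bar v\bar v^\top)+u^\circ u^{\circ\top}.$$

The part of its mean orthogonal to $\bar v$ has norm at most $2|\xi|\Theta$. The part along $\bar v$ is fixed by $\langle v,w\rangle=\langle v,\theta u-\mu\rangle$, and has norm at most $2\eta\Theta$.

By (10), $h$ lies exactly in the hyperplane $\mathcal H\cap(\iota v)^\perp$. Its mean has norm at most $C\eta\Theta$. Its covariance differs from $\Sigma_0-(\iota v)(\iota v)^\top$ by at most $C\eta$ in the spectral norm, and hence by at most $C\eta\Theta$ in the Frobenius norm. We apply (F4) within this hyperplane. The pair $(v,h)$ is within $C\eta\Theta$ of the following law:

> (II) $v$ is a uniform unit vector in $F$, and then $h\sim\mathcal N\bigl(0,\Sigma_0-(\iota v)(\iota v)^\top\bigr)$.

**Step 5. Comparing (I) and (II).** In both laws, the component of $h$ orthogonal to $\iota F$ has the same distribution and is independent of the rest. In both, $\iota v$ and the direction of $P_{\iota F}h$ form a uniform orthonormal pair in $\iota F$, independent of $\|P_{\iota F}h\|$.

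The only difference is that $\|P_{\iota F}h\|^2$ is $\chi^2_{\dim F}$ in (I) and $\chi^2_{\dim F-1}$ in (II). By (F4), the two laws are within $C/\sqrt b$. Summing the three errors over $r\le N$ proves the lemma. ∎

### 4.5 The lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\kappa\ge e$, $\rho>1$, $0<\delta\le1/4$, $s,N\ge1$, $d\ge0$, and*
$$n\ge CN^6\delta^{-2}\log\kappa.\tag{11}$$
*Suppose that an $(s,d,N)$-algorithm solves the approximation task for some $k\ge1$, or the estimation task, with probability at least $1-\delta$ on every $n\times n$ input with $S=T$ and $I\preceq T\preceq\kappa I$. Then*
$$s\operatorname{arccosh}\rho\ \ge\ \frac{(1-3\delta)\log\kappa}{4(d+1)}-C\log\frac{N\log\kappa}{\delta}.\tag{12}$$

*Proof.* **Step 1. Reductions.** We may assume $s\le N$. We may also assume $k=1$, because $\sigma_{k+1}\le\sigma_2$.

It suffices to treat the dimension $n$ of Section 4.2. An algorithm for a larger dimension can be run on $A\oplus0$ and $T\oplus I$. Projecting its output onto the original coordinates does not increase the error.

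Define $R$ by
$$(d+1)(2R+1)=(1-3\delta)\log\kappa.$$
Suppose that (12) fails. By taking the constant in (12) large, we obtain
$$e^{s\alpha-R/2}\le n^{-C_1}\tag{13}$$
for any desired absolute constant $C_1$. In particular, $R\ge\log\nu+3$.

**Step 2. Counting unprobed indices.** The points $\log t_j$ are equally spaced, with spacing at most one. Each shift excludes a fraction at most $(2R+1)/\log\kappa$ of the indices, and so do the two endpoints together. Thus every run leaves at least $3\delta J$ indices unprobed.

**Step 3. Blindness for the null input.** Suppose that $\mathcal G$ holds and $j$ is unprobed. Each query $x_r$ has norm at most $\nu$ and is built from at most $s-1$ earlier passes. Moreover, $u_r$ and $x_r$ have the same component in $E_j$. By Lemma 3, the transcript is $\varepsilon$-blind for $j$, with
$$\varepsilon=n^Ce^{(s-1)\alpha-R/2}.$$
Since $\Theta\le n^Ce^\alpha$, inequality (13) gives $\varepsilon\Theta\le n^{C-C_1}$. For large $C_0$ and $C_1$, the loss in Lemma 4 is therefore at most $\delta/2$. We apply that lemma with the simulator's randomness fixed, and then average over this randomness.

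**Step 4. Approximation.** Let $F^j$ be the subspace (5) at the end of the run. Let $\mathcal B_j$ be the event that the transcript is $\varepsilon$-blind for $j$ and that
$$\|P_{F^j}x\|\le\frac{\|x\|}{2N}\qquad\text{for all }x\in\Lambda^{1/2}O^\top\mathcal Q.$$
By Step 3, Lemma 3 with $\tau\le s$, and (13), this event occurs whenever $\mathcal G$ holds and $j$ is unprobed. Step 2, (9) and Lemma 4 give
$$\frac1J\sum_j\mathbb P_j(\mathcal B_j)\ge3\delta\,(1-\delta/10)-\delta/2>2\delta.$$

Under $\mathbb P_j$, the planted vector belongs to $F^j$ and satisfies $M_vv=\lambda v$. On $\mathcal B_j$, therefore,
$$\operatorname{err}(\mathcal Q)\ge\lambda\sqrt{1-1/(4N^2)}>\rho\beta.$$
By (4) and (F2), $\sigma_2\le\beta$ except with probability $\delta/10$. The average failure probability thus exceeds $\delta$, a contradiction.

**Step 5. Estimation.** Now let $\mathcal B_j$ be the event that the transcript is $\varepsilon$-blind for $j$ and $\hat\sigma\le\beta$. Correctness on the null input, together with (4) and (9), gives
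$$\mathbb P_0(\mathcal G\text{ and }\hat\sigma\le\beta)\ge1-1.1\,\delta>2/3.$$
Step 2 and Lemma 4 then give
$$\frac1J\sum_j\mathbb P_j(\mathcal B_j)>2\delta-\delta/2>\delta.$$
For a planted input, $\sigma_1/\rho\ge\beta^2>\beta$. The algorithm fails on $\mathcal B_j$, which is again a contradiction. ∎

The following corollaries concern the approximation task for $n\times n$ inputs and a fixed target rank $k$.

**Corollary 1.** *Let $\kappa\to\infty$ and $\delta\to0$. Suppose that $N\ge\log\kappa$, that (11) holds, and that $\log n=o(\sqrt{\log\kappa})$.*

1. *For fixed $d$ and fixed odd $s$, the best approximation factor of an $(s,d,N)$-algorithm is*
$$\kappa^{\frac1{4s(d+1)}+o(1)}.$$
2. *For fixed $\rho>1$, the least value of $s+d$ that achieves the factor $\rho$ is*
$$(1+o(1))\sqrt{\frac{\log\kappa}{\operatorname{arccosh}\rho}}.$$

*Proof.* By (11), the last term of (12) is $O(\log n)$. For $d\le N$, both $\log\chi$ and $\operatorname{arcsinh}\chi$ in Theorem 1 are at most $\log\kappa/(4d+4)+O(\log n)$. Part 1 follows from the two theorems and $\operatorname{arccosh}\rho\le\log(2\rho)$.

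For part 2, inequality (12) gives
$$4(d+1)\bigl(s+O(\log n)\bigr)\ge(1-3\delta)\frac{\log\kappa}{\alpha}.$$
The arithmetic–geometric mean inequality yields the lower bound. For the upper bound, take $d=\lceil\frac12\sqrt{\log\kappa/\alpha}\rceil$. The block Krylov bound in Theorem 1 then reaches the factor $\rho$ with $s=(1+o(1))d$, using $O(\sqrt{\log\kappa})\le N$ operations. ∎

The hypotheses hold, for example, when $N$, $1/\delta$ and $n$ are suitable powers of $\log\kappa$. For $\rho=1+\epsilon$ with small $\epsilon$, the coefficient of $\sqrt{\log\kappa}$ in part 2 is asymptotic to $(2\epsilon)^{-1/4}$.

**Corollary 2.** *Fix $\rho>1$ and $\delta=1/4$, and place no separate limit on passes or shifts.*

1. *If $\kappa\to\infty$, $n\ge\log^4\kappa$ and $\log n=O(\sqrt{\log\kappa})$, the least sufficient budget is $N=\Theta(\sqrt{\log\kappa})$.*
2. *A budget that suffices in dimension $n$ for every $\kappa$ satisfies $N=\Omega(n^{1/8})$.*

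*Proof.* The upper bound in part 1 follows from Theorem 1 with $s$ and $d$ of order $\sqrt{\log\kappa}$. For the lower bounds, use Theorem 2 with $s=d=N$.

If $N\le c\sqrt{\log\kappa}$ for a small $c=c(\rho)$, then (11) holds in part 1, while (12) fails for large $\kappa$. For part 2, choose $\log\kappa=C_\rho N^2$ with $C_\rho$ large. Then (12) fails, so (11) must fail as well. This gives $n=O(N^8)$. ∎

### 4.6 Consequence for the generalized Hermitian eigenvalue problem

For the hard inputs, $TA$ is symmetric, and the eigenvalues of the pencil $(TA,T)$ are those of $M$ or $M_v$. A product with $TA$ costs one product with $A$ and one with $T$.

Theorem 2, with different absolute constants, therefore also applies to estimating the largest eigenvalue modulus of a symmetric definite pencil within a factor $\rho$. The algorithm may multiply by both matrices and solve unshifted or shifted systems with the definite one.

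## 5 Conclusions and Future Directions

The dependence of the randomized GSVD on the condition number of the weight can be weakened, but products, solves and shifted solves cannot remove it. In the regime of Corollary 1, the subspace iteration of [1] with the preconditioner (2) has the best possible exponent of $\kappa$. Its block Krylov variant has the best possible leading constant in the number of passes plus shifts.

These are worst-case statements in exact arithmetic. Because of the additive term in (12), the lower bound is informative only for very large $\kappa$. The model also excludes direct access to the entries or factors of a weight, and solves that involve $A$ itself.

Two questions remain. The bounds on passes and shifts are sharp for every fixed rank, but we have not determined how the total number of operations grows jointly with $k$ and $\kappa$. We have also not optimized the dimension requirement (11). It would be interesting to know whether unrestricted $\kappa$ forces $\Omega(n)$ operations.
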